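# Acknowledgment Delay and Burst Length Determine the Regret Exponent of One-Vector Privacy-Masking Learning over Lossy Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Zhang proposed an online distributed method in which each node masks its single state vector with Laplace noise, averages with row-stochastic weights, and takes a rescaled subgradient step. We determine the best regret this recursion can attain with deterministic weights and stepsizes that do not depend on the costs. The network is any fixed, known, strongly connected digraph whose links lose packets adversarially but deliver at least once in every $B\ge2$ rounds. For fixed dimension and privacy level, the optimal regret is $\Theta(\sqrt T)$ if losses are reported at once, $\Theta(T^{(2B-1)/(3B-1)})$ if they are reported one round late, and $\Theta(T^{2/3})$ if they are reported later or never. The last two lower bounds hold without noise, and also for one-vector linear methods with arbitrary decision maps. An example with one lost packet shows that the original algorithm has linear regret.

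## 1. Introduction

In online distributed optimization, each node sees one term of a changing convex cost and seeks small regret against the sum. On balanced networks the optimal regret has order $\sqrt T$, and the topology affects only the coefficient [2]. On unbalanced digraphs, averaging gives the nodes unequal influence. Push-sum methods correct this by using out-degrees [3, 4]. On a fixed digraph one can instead rescale subgradients by an estimate of the left eigenvector [5], which gives $O(\sqrt T)$ regret under Laplace masking [6]. Hu and Zhang [1] state the same rate for time-varying digraphs, where a sender does not know who heard it.

Several difficulties with this setting are known. The unrescaled method can fail to converge under switching [7], and lost packets bias push-sum [8]. Running sums [9] and retransmission protocols [10] remove the bias by storing more data. Liang, Song, and Yuan [11] observe that a node's influence depends on future graphs and should be controlled rather than estimated. Their method treats static costs and uses a stored input vector and an inner loop. Lower bounds for whole classes of methods are known for single-state averaging on undirected graphs [12] and for anonymous broadcast networks [13]. These works leave open what regret the recursion of [1] can attain with the best weights and stepsizes.

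We show that the answer depends on the lag $\ell$ with which losses are reported. The optimal regret has order $T^\beta$, where

$$
\beta=\begin{cases}1/2,&\ell=0,\\[2pt] \dfrac{2B-1}{3B-1},&\ell=1,\\[6pt] 2/3,&2\le\ell\le\infty.\end{cases}\tag{1}
$$

The contributions are as follows.

- (i) We prove the lower bounds on every strongly connected digraph, even if nodes have identities and know the graph. For $\ell=1$, the connectivity period $B$, which usually affects only constants, yields the exponents $3/5,\,5/8,\,7/11,\dots$. Reports that are two rounds late give the same rate as no reports.
- (ii) We attain these bounds within the recursion of [1]. With at most $K$ lost packets, dimension $d$, and Laplace noise calibrated to a privacy level $\varepsilon\le d$, the optimal regret for a fixed network and fixed $B$ has order $\min\{T,\ d\sqrt T/\varepsilon+\Psi\}$, where
$$\Psi=\min\{(TK)^{1/3},\,T^\beta\}.\tag{2}$$
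- (iii) We give a two-node counterexample to Theorem 2 of [1].

The lower bounds concern methods with one cost-dependent vector per node and deterministic, cost-independent coefficients. Some such restriction is necessary: with unlimited memory, nodes can flood masked subgradients and run delayed gradient descent. We do not optimize the constants in $N$ and $B$.

Section 2 defines the model, and Section 3 gives the algorithm. Section 4 proves the bounds, Section 5 presents the counterexample, and Section 6 concludes.

*Notation.* We write $[N]=\{1,\dots,N\}$, $e_i$ for a basis vector, $\mathbf 1$ for the all-ones vector, and $\Pi_X$ for Euclidean projection. For a matrix, $\|\cdot\|_1$ is the largest absolute column sum. For a random vector, $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. The letter $C$ denotes constants depending only on $N$ and $B$.

## 2. Problem Formulation and Preliminaries

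### 2.1. Graph Theory

Let $\mathcal G=([N],\mathcal E)$ be strongly connected, with $N\ge2$. A link $(j,i)$, $j\ne i$, carries packets from $j$ to $i$. The links that deliver in round $t$ form the graph $\mathcal G_t=([N],\mathcal E_t)$. Put $N^+_{i,t}=\{j:(j,i)\in\mathcal E_t\}\cup\{i\}$.

**Assumption 1.** No link of $\mathcal G$ is absent in $B$ consecutive rounds, where $B\ge2$. At most $K$ packets are lost, that is, $\sum_{t=1}^T|\mathcal E\setminus\mathcal E_t|\le K$. The value $K=\infty$ is allowed.

This implies the joint connectivity assumed in [1]. On a directed ring with $K=\infty$, the two conditions coincide.

### 2.2. Differential Privacy

**Definition 1.** A method is $\varepsilon$-differentially private if replacing one local cost $f_{i,t}$ changes the probability of any set of message transcripts by a factor of at most $e^\varepsilon$.

### 2.3. Problem Formulation

**Assumption 2.** The set $X\subset\mathbb R^d$ is compact and convex, with diameter $D$. Each $f_{i,t}$ is convex on $X$, with subgradients $\nabla f_{i,t}$ of norm at most $G$. The costs and graphs are fixed in advance, and $T\ge2$.

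Node $k$ plays $x_{k,t}\in X$ before the costs of round $t$ are revealed. Its regret is

$$R_k(T)=\sum_{t=1}^T\sum_{i=1}^N\big(f_{i,t}(x_{k,t})-f_{i,t}(x^*)\big),$$

where $x^*$ minimizes the total cost over $X$. The *worst-case regret* is the supremum of $\max_k\mathbb E R_k(T)$ under Assumptions 1 and 2.

**Definition 2.** A *rule with lag $\ell$* specifies row $i$ of a matrix $A_t$, a stepsize $\alpha_{i,t}$, and a noise scale $M_{i,t+1}\ge0$. These are arbitrary deterministic functions of

$$i,\quad t,\quad \mathcal G_1,\dots,\mathcal G_{t-\ell},\quad N^+_{i,1},\dots,N^+_{i,t}.$$

The row must be supported on $N^+_{i,t}$. The rule may use $\mathcal G,B,K,T,X$, and $G$. Initial states and initial noise scales are fixed. The noises $n_{i,t}$ are independent, with independent $\mathrm{Lap}(M_{i,t})$ coordinates.

A *masking method* uses a rule with row-stochastic $A_t$ and $\alpha_{i,t}\ge0$. It broadcasts $y_{i,t}=x_{i,t}+n_{i,t}$ and updates

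$$z_{i,t}=\Pi_X\Big(\sum_j[A_t]_{ij}y_{j,t}\Big),\qquad x_{i,t+1}=\Pi_X\big(z_{i,t}-\alpha_{i,t}\nabla f_{i,t}(z_{i,t})\big).\tag{3}$$

It is *$\varepsilon$-calibrated* if always $M_{i,t+1}\ge2\sqrt d\,G\alpha_{i,t}/\varepsilon$.

A *linear method* uses a rule with arbitrary real weights and stepsizes, together with arbitrary measurable maps $\phi_{i,t}:\mathbb R^d\to X$ that may depend on the graphs:

$$\zeta_{i,t+1}=\sum_j[A_t]_{ij}(\zeta_{j,t}+n_{j,t})-\alpha_{i,t}\nabla f_{i,t}(x_{i,t}),\qquad x_{i,t}=\phi_{i,t}(\zeta_{i,t}).$$

This information structure is Witsenhausen's delayed sharing pattern [14]. The algorithm of [1] is (3) with $\alpha_{i,t}=\eta_t/w_{ii,t}$, where $w_{i,1}=e_i$ and $w_{i,t+1}=\sum_j[A_t]_{ij}w_{j,t}$. With the equal-neighbor weights used there, it has lag 2.

## 3. Differentially Private Distributed Online Algorithm

Fix a closed walk in $\mathcal G$ that visits every node and has $P\le N^2$ links. Each node has a *mass*, which measures its influence on the network. The first node of the walk starts with mass 2 and the others with mass 1. The algorithm passes the extra unit along the walk.

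For an integer $L\ge1$, divide time into *slots* of $L+B$ rounds, assigned cyclically to the links of the walk. Consider a slot with link $(j,i)$, and let $p_s$ be the mass transferred in its first $s$ rounds. In round $s$, the sender acts on a target $\hat p_s\in[p_{s-1},1]$, which is met if the packet arrives. We use two schedules:

$$\text{steady:}\quad\hat p_s=\min\{1,\ s/L\},\tag{4}$$

$$\text{escalating:}\quad\hat p_s=\min\{1,\ p_{s-1}+q^{k}/L\},\qquad L=q^{B-1}.\tag{5}$$

In (5), $q\ge2$ is an integer, and $k\le B-1$ counts the consecutive losses on the link, within the slot, immediately before round $s$.

**Algorithm 1.** Fix $\eta>0$ and the common noise scale $M=2\sqrt d\,G\eta/\varepsilon$. In each slot, with link $(j,i)$, set $p_0=0$. For $s=1,\dots,L+B$, with $t$ the corresponding global round:

1. Set $p_s=\hat p_s$ if $(j,i)\in\mathcal E_t$, and $p_s=p_{s-1}$ otherwise.
2. Set $[A_t]_{ij}=(p_s-p_{s-1})/(1+p_s)$ and $[A_t]_{ii}=1-[A_t]_{ij}$. All other entries are those of the identity.
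3. Set $\alpha_{i,t}=\eta/(1+p_s)$ and $\alpha_{j,t}=\eta/(2-\hat p_s)$. All other stepsizes equal $\eta$.
4. Every node performs (3).

*Remark 1.* The steady schedule needs no loss reports. The escalating schedule needs one acknowledgment bit, one round late. It raises the target after each loss, so the next delivery moves far more mass than the failed attempts misplaced.

Let $J$ be the sum of the mismatches $\hat p_s-p_s$ over all $T$ rounds.

**Lemma 1.** *Under Assumption 1, the following hold.*

*(a) Every complete slot ends with $p_{L+B}=1$.*

*(b) Under (4), $J\le B\min\{K,T\}/L$. Under (5), $J\le4(T/L+1)/q$.*

*(c) There are vectors $\pi_t\in[1,2]^N$ with sum $N+1$ such that $\pi_{t+1}^\top A_t=\pi_t^\top$. Moreover, $\pi_{k,t+1}\alpha_{k,t}=\eta$ at every node $k$ except the sender, where the two sides differ by at most $\eta(\hat p_s-p_s)$.*

*Proof.* Under (4), some round $s\in[L,L+B-1]$ delivers, which gives (a). A mismatch occurs only in a round with a loss and is at most $B/L$.

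Under (5), split the slot into runs of $k$ losses followed by one delivery. A run that does not finish the transfer moves mass $q^k/L\ge(k+1)/L$. Its total mismatch is at most $\sum_{m<k}q^m/L\le(2/q)q^k/L$. Such runs therefore take fewer than $L$ rounds in all and contribute mismatch at most $2/q$. The finishing run takes at most $B$ rounds and contributes at most $2q^{B-2}/L=2/q$. Afterwards $\hat p_s=p_s=1$. An incomplete last slot can be extended by deliveries. This proves (a) and (b).

For (c), let $\pi_1$ be the initial masses. Put $\pi_{j,t+1}=2-p_s$ and $\pi_{i,t+1}=1+p_s$, with all other entries equal to 1. By (a), this is consistent across slots. The assertions follow by substitution. ∎

## 4. Main Results

### 4.1. Differential Privacy Analysis

The following is the usual argument for masked states [18].

**Theorem 1.** *Under Assumption 2, every $\varepsilon$-calibrated masking method, including Algorithm 1, is $\varepsilon$-differentially private.*

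*Proof.* The messages of round $s$ determine $z_{k,s}$, so given these messages $x_{k,s+1}$ depends on the costs only through $f_{k,s}$. Replacing $f_{i,t}$ thus changes the conditional law of one message, $y_{i,t+1}$. Its center moves by at most $2\sqrt d\,G\alpha_{i,t}\le\varepsilon M_{i,t+1}$ in $\ell_1$ norm. Its Laplace density therefore changes by a factor of at most $e^\varepsilon$. ∎

### 4.2. Regret Analysis

Put $\nu=d/\varepsilon$. We use the mass-weighted quadratic potential that is standard for products of stochastic matrices [15].

**Theorem 2.** *Under Assumptions 1 and 2, for every $\ell$ there is an $\varepsilon$-calibrated masking method with lag $\ell$ such that, for all $k$,*

$$\mathbb E R_k(T)\le C\,GD\big((1+\nu)\sqrt T+\Psi\big).$$

*Proof.* Run Algorithm 1, and let $\sigma^2=2dM^2=8\nu^2\eta^2G^2$. For a round $t$ with active link $(j,i)$, put $m_t=p_s-p_{s-1}$ and $\Delta_t=\|x_{i,t}-x_{j,t}\|_{L^2}$. Let $F_{k,t}=\mathbb E f_{k,t}(z_{k,t})-f_{k,t}(x^*)$, so that $|F_{k,t}|\le GD$.

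*Step 1: descent.* The averaged noise is conditionally centered and has second moment at most $\sigma^2$. Nonexpansiveness of $\Pi_X$ and convexity give

$$\mathbb E\|x_{k,t+1}-x^*\|^2\le\mathbb E\Big\|\sum_l[A_t]_{kl}x_{l,t}-x^*\Big\|^2+\sigma^2+\eta^2G^2-2\alpha_{k,t}F_{k,t}.$$

For the receiver, the first term on the right equals $\sum_l[A_t]_{il}\mathbb E\|x_{l,t}-x^*\|^2-[A_t]_{ii}[A_t]_{ij}\Delta_t^2$. Also $[A_t]_{ii}\ge1/2$ and $\pi_{i,t+1}[A_t]_{ij}=m_t$. Multiply by $\pi_{k,t+1}$ and sum over $k$ and $t$. Lemma 1(c) yields

$$\sum_{t,k}F_{k,t}\le\frac{(N+1)(D^2+T\sigma^2+T\eta^2G^2)}{2\eta}+GDJ-\frac1{4\eta}\sum_tm_t\Delta_t^2.\tag{6}$$

*Step 2: disagreement.* Consider one complete tour of the walk, starting in round $\tau$ and lasting $\Lambda=P(L+B)$ rounds. Let $Z=\sum m_t\Delta_t$, summed over the tour. Since $x_{k,\tau}\in X$,

$$\|z_{k,t}-x_{k,\tau}\|_{L^2}^2\le\big(\|x_{k,t}-x_{k,\tau}\|_{L^2}+m_t\Delta_t\big)^2+\sigma^2.$$

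Also $\|x_{k,t+1}-z_{k,t}\|\le\eta G$. Induction, using $\sqrt{(a+\sigma\sqrt n)^2+\sigma^2}\le a+\sigma\sqrt{n+1}$ for $a\ge0$, shows that $x_{k,t}$ and $z_{k,t}$ stay within

$$\rho=Z+\eta G\Lambda+\sigma\sqrt\Lambda$$

of $x_{k,\tau}$ in $L^2$ during the tour.

The $m_t$ sum to 1 over each slot. Hence the link $(j,i)$ of a slot satisfies $\|x_{i,\tau}-x_{j,\tau}\|_{L^2}\le2\rho+\sum_{\rm slot}m_t\Delta_t$. Summing along the walk gives $\mathbb E\|x_{k,t}-z_{l,t}\|\le(2P+3)\rho$ for all $k,l$.

*Step 3: summation.* By Cauchy–Schwarz, $Z^2\le P\sum m_t\Delta_t^2$ over the tour. Replacing each $z_{l,t}$ by $x_{k,t}$ in the costs, and including the last term of (6), therefore adds per tour at most

$$NG\Lambda(2P+3)\rho-\frac{Z^2}{4P\eta}\le C\Lambda\Big(\eta G^2\Lambda+\frac{\sigma^2}{\eta}\Big).$$

An incomplete last tour adds at most $NGD\Lambda$. With $\eta=D/(G\sqrt{T(L+\nu^2)})$, we obtain

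$$\mathbb E R_k(T)\le C\,GD\big(\nu\sqrt T+\sqrt{TL}+L+J\big).\tag{7}$$

For any lag, use (4) with $K'=\min\{K,T\}$ and $L=1+\lfloor(K'^2/T)^{1/3}\rfloor$. The last three terms of (7) are then at most $C(\sqrt T+(TK')^{1/3})$.

For $\ell=1$, we may instead use (5) with $q=\lceil T^{1/(3B-1)}\rceil$. Those terms are then at most $C(\sqrt{Tq^{B-1}}+T/q^B)\le CT^{(2B-1)/(3B-1)}$. Choose the better of the two schedules.

For $\ell=0$, use (4) with $L=1$, and let the sender use $p_s$ in place of $\hat p_s$ in its stepsize. The term $J$ then disappears from (6). ∎

### 4.3. Lower Bounds

The argument has two parts. A method that moves mass over an uncertain link misweights some subgradient, and this lets an adversary hide cost from it. A method that moves little mass cannot keep the nodes in agreement. The first part uses indistinguishability as in the coordinated attack problem [16]. An exact column-sum condition plays a related role in [12].

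**Reduction to scalars.** Let $X=[-r,r]^d$ with $r=D/(2\sqrt d)$. We use costs

$$f_{i,t}(x)=\frac{Gr}{\sqrt d}\sum_{l=1}^d\varphi_{i,t}(x_l/r),$$

where $\varphi_{i,t}$ is convex and 1-Lipschitz. In a masking method, each rescaled coordinate follows (3) on $[-1,1]$, with stepsizes $\alpha_{i,t}G/(r\sqrt d)$ and noise scales $M_{i,t}/r$. We rename these $\alpha_{i,t}$ and $M_{i,t}$. Calibration becomes $M_{i,t+1}\ge2\nu\alpha_{i,t}$.

The regret is $GD/2$ times the expected scalar regret of a uniformly random coordinate. Let $R$ be the worst-case scalar regret. The constant costs $\pm x$ show that $R\ge1$: every round contributes nonnegative regret, and the first contributes $N$ on average over the sign.

Put $H_t=\operatorname{diag}(\alpha_{1,t},\dots,\alpha_{N,t})$. For linear costs $\varphi_{i,t}(x)=g_{i,t}x$ with $g_t\in[-1,1]^N$, define the *response* by

$$u_1=0,\qquad u_{t+1}=A_tu_t+H_tg_t.$$

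In a linear method, $\zeta_{i,t}$ equals its zero-cost value minus $ru_{i,t}\mathbf 1$. Runs compared on one graph sequence can share their noise, since the noise scales do not depend on the costs.

**Lemma 2.** *Consider a masking method and a graph sequence satisfying Assumption 1.*

*(a) For linear costs, $\sum_t\mathbf 1^\top g_t\le R+2U\sum_t\|g_t\|_1$, where $U=\max_t\|u_t\|_\infty$.*

*(b) Each node has $\alpha_{i,t}<1/(16R)$ in fewer than $3R$ rounds.*

*Proof.* (a) Let $x^\pm$ be the runs on $\pm g$, and put $\xi_t=(x^-_t-x^+_t)/2$. Projection onto an interval multiplies a difference by a number in $[0,1]$. So $\xi_{t+1}=S'(SA_t\xi_t+H_tg_t)$ for diagonal matrices $S,S'$ with entries in $[0,1]$. Equivalently,

$$\xi_{t+1}-u_{t+1}=S'\big(SA_t(\xi_t-u_t)-(I-S)A_tu_t\big)-(I-S')u_{t+1}.$$

By induction $\|\xi_t-u_t\|_\infty\le U$, and hence $\|\xi_t\|_\infty\le2U$. Use comparator $-1$ in the run $x^+$ and comparator $+1$ in the run $x^-$. Averaging the two regrets of node 1 gives $\sum_t(\mathbf 1^\top g_t)(1-\mathbb E\xi_{1,t})\le R$, which proves (a).

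(b) Otherwise, take $g_t=e_i$ in $m=\lceil3R\rceil\le4R$ such rounds, and $g_t=0$ elsewhere. Then $U\le1/4$, and (a) gives $m\le R+m/2$, a contradiction. ∎

**Leak and activity.** Fix $h\in(0,\infty]$. For $t\ge2$, the *leak* $b_t$ is the largest $b\in[0,1]$ for which some $j\in[N]$, $\theta\in[-1,1]$, and $g\in[-1,1]^N$ satisfy

$$|\theta\alpha_{j,t-1}|\le h,\qquad\theta A_tH_{t-1}e_j+H_tg=0,\qquad\theta+\mathbf 1^\top g=b.\tag{8}$$

Thus the costs $g_{t-1}=\theta e_j$, $g_t=g$ have total slope $b_t$ and leave no response after round $t$.

Call node $k$ *tame* in round $t$ if $|\alpha_{k,t-1}|\le h$. If $H_t$ is invertible, put $Q_t=H_t^{-1}A_tH_{t-1}$ and define the *activity*

$$a_t=\min\Big\{1,\ \max_{k\text{ tame}}\|(Q_t-I)e_k\|_1\Big\},$$

where an empty maximum is 0. If $H_t$ is singular, put $a_t=1$. Given the earlier graphs, the *options* for $\mathcal G_t$ are $\mathcal G$ and the graphs $\mathcal G-(j,i)$ with one link removed.

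**Lemma 3.** *Let $\ell\ge1$ and $b\le1/(8N)$, and fix the graphs before round $t$.*

*(a) If every option has leak at most $b$, then every option has activity at most $18Nb$.*

*(b) Exclude one option $\mathcal G-(j,i)$. Suppose the others have leak at most $b$. If $j$ is tame, suppose also that $|[Q_t]_{jj}-1|\le b$ under the option $\mathcal G$. Then the remaining options have activity at most $18Nb$.*

For $b>1/(8N)$, the conclusions hold trivially.

*Proof.* Under each option considered, $H_t$ is invertible, because $\alpha_{m,t}=0$ would give leak 1 with $\theta=0$ and $g=e_m$. Fix a tame node $k$, and put $w=(Q_t-I)e_k$. Taking $\theta=\pm1/(1+\|w\|_1)$ and $g=-\theta Q_te_k$ in (8) gives

$$|\mathbf 1^\top w|\le b(1+\|w\|_1).\tag{9}$$

Since $\ell\ge1$, removing a link changes only the receiver's row of $Q_t$.

Let $w$ now belong to the option $\mathcal G$, and let $m\ne k$. If $(k,m)\notin\mathcal E$, then $w_m=0$. If $\mathcal G-(k,m)$ is a remaining option, it replaces $w_m$ by 0 and keeps the other entries. Applying (9) to both options gives $|w_m|\le2b(1+\|w\|_1)$.

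This bound therefore holds for all entries of $w$ but one. The exception is $w_k$, unless we are in case (b) with $k=j$. In that case $w_j$ is bounded by hypothesis, and the exception is $w_i$. Bounding the exceptional entry by (9) gives $\|w\|_1\le4Nb(1+\|w\|_1)$, so $\|w\|_1\le8Nb$.

The vector $w'$ of any other remaining option differs from $w$ in at most one entry. By (9), $\|w'\|_1\le2\|w\|_1+b(1+\|w'\|_1)$, so $\|w'\|_1\le18Nb$. ∎

Put $\mu=(B-1)/B$ if $\ell=1$, and $\mu=1$ if $\ell\ge2$. Then $\beta=(1+\mu)/(2+\mu)$. Let $\Gamma=3000N^2$.

**Lemma 4.** *Let $\ell\ge1$, and let $\delta\in(0,1]$ satisfy $\delta\ge4NR/K$ and $\delta^{1/\mu}\ge2NR/T$. Take $h=\delta/(8N)$ for a masking method and $h=\infty$ for a linear method. Then some graph sequence satisfying Assumption 1 has $\sum_{t=2}^Ta_t\le\Gamma T\delta$.*

*Proof.* Start with $\mathcal G_1=\mathcal G$. In each later round, let $\bar b_t$ be the largest leak among the allowed options. We either *mark* the round and choose an option attaining $\bar b_t$, or leave it unmarked and choose $\mathcal G$. Marking is permitted only while the total leak of earlier marked rounds is at most $2NR$. Subject to this cap, we proceed as follows.

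- If $\ell=1$, all options are allowed. Put $q=\delta^{-1/(B-1)}$. Let $k$ be the number of consecutive marked rounds immediately before $t$. Mark $t$ if $k\le B-2$ and $\bar b_t\ge\delta q^k$.
- If $\ell\ge2$, all options are allowed except repeating the loss of round $t-1$. Let $b_t^+$ be the value that $\bar b_{t+1}$ would have if $\mathcal G_t=\mathcal G$, with $b_T^+=\bar b_{T+1}=0$. Mark $t$ if $\bar b_t\ge\max\{\delta,\ b_t^+/2\}$.

No link is lost in $B$ consecutive rounds. Each marked round has leak at least $\delta$, so at most $2NR/\delta+1\le K$ packets are lost. Thus Assumption 1 holds.

*The cap never binds.* Take the marked rounds of one parity, and insert for each the two-round costs from (8). These pairs of rounds are disjoint. The response equals $\theta\alpha_{j,t-1}e_j$ at each chosen round $t$ and is zero otherwise.

For a masking method with $m$ chosen rounds, Lemma 2(a) gives

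$$\sum b_t\le R+4Nhm\le R+\tfrac12\sum b_t.$$

The two parities therefore have total leak at most $4R\le2NR$.

For a linear method, keep only the chosen rounds with one fixed source $j$. Any other node acts identically on $g$ and $-g$, so averaging its two regrets gives $\sum b_t\le R$. Summing over sources and parities again gives at most $2NR$.

*Activity when $\ell=1$.* By Lemma 3(a), a marked round has $a_t\le18Nb_t$. An unmarked round has $a_t\le18N\delta q^k$. For $k=B-1$ this holds because $\delta q^{B-1}=1$. If $k\ge1$, the previous round was marked with $b_{t-1}\ge\delta q^{k-1}$, so $a_t\le18Nqb_{t-1}$. Hence

$$\sum_ta_t\le18N\big(T\delta+(1+q)2NR\big)\le54NT\delta,$$

where we used $2NR\le T\delta^{1/\mu}=T\delta/q$.

*Activity when $\ell\ge2$.* An unmarked round satisfies $\bar b_t\le\delta+\bar b_{t+1}/2$. Summing over all rounds gives $\sum_t\bar b_t\le2(2NR+T\delta)\le4T\delta$.

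If round $t-1$ had no loss, then $a_t\le18N\bar b_t$ by Lemma 3(a). Suppose instead that it lost $(j,i)$. We claim that $a_t\le18Nb$ for $b=\bar b_t+36N\bar b_{t-1}$, and we may assume $b\le1/(8N)$.

Compare the histories $(\mathcal G-(j,i),\mathcal G)$ and $(\mathcal G,\mathcal G)$ for rounds $t-1$ and $t$. Since $\ell\ge2$, node $j$ has the same $\alpha_{j,t-1}$, $\alpha_{j,t}$, and $[A_t]_{jj}$ in both. If $j$ is tame, Lemma 3(a) applied to the second history gives

$$|[Q_t]_{jj}-1|\le18Nb^+_{t-1}\le36N\bar b_{t-1}.$$

Lemma 3(b) now proves the claim. Altogether, $\sum_ta_t\le18N\cdot37N\cdot4T\delta\le\Gamma T\delta$. ∎

**Lemma 5.** *Let $L\ge1$ be an integer with $10^4NRL\le T$. Suppose some graph sequence satisfying Assumption 1 has $L\sum_{t=2}^Ta_t\le T/30$. Assume $1250R/T\le h\le1/2$ for a masking method, and $h=\infty$ for a linear method. Then $R^2\ge TL/18000$.*

*Proof. Masking methods.* Choose $v\in\mathbb R^N$ with $\mathbf 1^\top v=0$ and $1\le|v_i|\le2$. It can be built from pairs $(1,-1)$ and at most one triple $(2,-1,-1)$. Let $x^\pm$ be the runs on the constant costs

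$$\varphi_i^\pm(x)=\tfrac15|x|\pm\tfrac25v_ix.$$

Both have global cost $N|x|/5$. Hence $Y_t=\|x_t^+\|_1+\|x_t^-\|_1$ satisfies $\mathbb E\sum_tY_t\le10R$. Fix a realization with $\sum_tY_t\le10R$.

Put $\xi_t=(x_t^--x_t^+)/2$, and let $\gamma_t=(g_t^+-g_t^-)/2$ be half the difference of the subgradients used in the two runs. Then $\gamma_{i,t}$ has the sign of $v_i$, and $|\gamma_{i,t}|\ge1/5$.

There is a $\tau\in\{2,\dots,T-L\}$ whose window $W=\{\tau,\dots,\tau+L-1\}$ satisfies:

1. $Y_{\tau-1}+Y_\tau+Y_{\tau+L}\le300R/T$;
2. $Y_{t+1}<1/2$ for all $t\in W$;
3. $\alpha_{i,\tau-1},\ \alpha_{i,\tau+L-1}\ge1/(16R)$ for all $i$;
4. $\sum_{t\in W}a_t\le1/3$.

Indeed, there are more than $T/2$ candidates. By Markov's inequality and Lemma 2(b), the four conditions exclude at most $T/10$, $20RL$, $6NR$, and $T/10$ of them. Each of these counts is at most $T/10$.

By condition 1, the second projection in round $\tau-1$ is inactive in both runs. Hence $\alpha_{i,\tau-1}/5\le|\xi_{i,\tau}|+\|\xi_{\tau-1}\|_\infty$, which gives $\alpha_{i,\tau-1}\le750R/T\le2h/3$.

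If all nodes are tame in a round $t\in W$, then $\|Q_t-I\|_1=a_t$. Since $[A_t]_{ii}\le1$, this implies $\alpha_{i,t}\le\alpha_{i,t-1}/(1-a_t)$. We have $\prod_{t\in W}(1-a_t)\ge2/3$, so by induction all stepsizes stay at most $h$ throughout $W$. Condition 2 and $h\le1/2$ then show that neither projection is active in $W$.

Consequently $s_t=H_{t-1}^{-1}\xi_t$ obeys

$$s_{t+1}-s_t=\gamma_t+(Q_t-I)s_t,\qquad t\in W.$$

Let $S=\max_{\tau\le t\le\tau+L}\|s_t\|_1$ and $\Sigma=\sum_W\|\gamma_t\|_1=\|\sum_W\gamma_t\|_1$. Then

$$S\le\|s_\tau\|_1+\Sigma+S/3,\qquad\Sigma\le\|s_\tau\|_1+\|s_{\tau+L}\|_1+S/3.$$

Eliminating $S$ and using conditions 1 and 3, we obtain

$$NL/5\le\Sigma\le3(\|s_\tau\|_1+\|s_{\tau+L}\|_1)\le7200R^2/T.$$

This proves the claim for masking methods.

*Linear methods.* Split $\{2,\dots,T\}$ into disjoint windows of length $L$, discarding any remainder. At most $7T/(30L)$ windows have total activity above $1/7$. At least $T/(2L)$ do not, and we call these good.

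In a good window starting at $\tau$, put $s_\tau=0$ and $s_{t+1}=Q_ts_t+g_t$, where

$$g_{1,t}=-\Pi_{[-1/2,1/2]}\big((Q_ts_t)_1\big),\qquad g_{2,t}=-g_{1,t}+\tfrac12\,\mathbb I\{s_{1,t}=0\},$$

and all other slopes vanish. Within the window, the response to this pattern is $H_{t-1}s_t$. So the global slope $\mathbf 1^\top g_t$ is nonzero only when the response at node 1 is zero.

The quantity $S=\max_t\|s_t\|_1$ satisfies $S\le3L/2+S/7$, so $S\le7L/4$. Moreover,

$$|s_{1,t+1}|\le|s_{1,t}|+a_tS-\tfrac12\,\mathbb I\{s_{1,t+1}\ne0\}.$$

Hence $s_{1,t}\ne0$ in at most $2S/7\le L/2$ rounds, and the pattern has total slope at least $L/4$.

As in lower bounds for delayed prediction [17], multiply the patterns by independent fair signs, and use zero costs elsewhere. Whenever the global slope is nonzero, node 1's action is independent of the current sign. Its expected cost is therefore zero. Khintchine's inequality states that $\mathbb E|\sum_k\pm c_k|\ge(\sum_kc_k^2/3)^{1/2}$. So the best fixed point has expected cost at most $-\sqrt{TL/96}$, and $R^2\ge TL/96$. ∎

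**Theorem 3.** *Let $\ell\ge1$ and $K\ge\sqrt T$, and let $X=[-r,r]^d$ have diameter $D$. Every masking or linear method with lag $\ell$, whatever its noise scales, has worst-case regret at least $c_NGD\,\Psi$. Here $c_N>0$ depends only on $N$.*

*Proof.* Below, $c>0$ denotes constants depending only on $N$. Put

$$\delta=\max\{4NR/K,\ (10^4NR/T)^\mu\}.$$

Suppose $\delta>1/(30\Gamma)$. Since $\mu\ge1/2$, either $R\ge cK\ge c(TK)^{1/3}$ or $R\ge cT$, and the claim follows.

Otherwise, let $L=\lfloor1/(30\Gamma\delta)\rfloor\ge1$. Since $\delta\le1$, we have $\delta\ge10^4NR/T$. Lemma 4 then supplies a graph sequence that meets the hypotheses of Lemma 5, so $R^2\ge cT/\delta$. According to which term defines $\delta$, this gives $R^3\ge cTK$ or $R^{2+\mu}\ge cT^{1+\mu}$. In either case $R\ge c\Psi$. ∎

**Corollary 1.** *Let $0<\varepsilon\le d$, and let $X=[-r,r]^d$ have diameter $D$. For every $\ell$ and $K$, the infimum of the worst-case regret over $\varepsilon$-calibrated masking methods with lag $\ell$ is*

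$$\Theta\Big(GD\min\Big\{T,\ \frac d\varepsilon\sqrt T+\min\{(TK)^{1/3},T^\beta\}\Big\}\Big),$$

*with constants depending only on $N$ and $B$.*

*Proof.* The upper bound follows from Theorem 2 and the trivial bound $NGDT$.

For the privacy term we use Le Cam's two-point method. Lose no packets. Give node 1 the scalar cost $\pm\theta x$ in every round, with $\theta=\min\{1,\nu/\sqrt T\}$, and give the other nodes zero cost.

Given the earlier messages, only node 1's next message has different laws under the two signs. Its centers differ by at most $\theta/\nu$ times the noise scale. Laplace laws whose centers differ by $u\ge0$ scales have relative entropy $e^{-u}+u-1\le u^2/2$. By the chain rule and Pinsker's inequality, the two transcripts are at total variation distance at most $1/2$.

Node 2's actions are determined by its initial state and the transcript, so their means differ by at most 1 between the signs. Averaging its two regrets gives

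$$R\ge\theta T/2=\tfrac12\min\{T,\nu\sqrt T\}.$$

Since $\nu\ge1$, this is at least $\Psi/2$ when $\ell=0$ or $K<\sqrt T$. Theorem 3 covers the other cases. ∎

*Remark 2.* The proof for $\ell\ge2$ uses only two facts about a loss: in the same round only the receiver knows of it, and in the next round the sender still does not. Suppose $\mathcal G$ has no pair of opposite links, as in a directed ring with $N\ge3$. Then both facts remain true when packets carry arbitrary deterministic, cost-independent side information. On such a graph, no redesign of the auxiliary variable $w_{i,t}$ of [1] brings the worst-case regret below order $T^{2/3}$ when $K\ge T$.

## 5. An Explicit Example

Let $N=2$ and $X=[-1,1]$, with $f_{1,t}(x)=x$ and $f_{2,t}(x)=-x/2$. The packet from node 2 to node 1 is lost in round 1, and all other packets arrive. Run the algorithm of [1] with equal-neighbor weights, $\eta_t=1/\sqrt t$, and its noise scale $M_t=O(\eta_t)$. Then

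$$A_1=\begin{pmatrix}1&0\\1/2&1/2\end{pmatrix},\qquad A_t=\tfrac12\mathbf 1\mathbf 1^\top\quad(t\ge2).$$

For $t\ge3$, both nodes have $w_{i,t}=(3/4,1/4)^\top$ and a common point $z_t$. Their updates are

$$x_{1,t+1}=\Pi_X(z_t-\tfrac43\eta_t),\qquad x_{2,t+1}=\Pi_X(z_t+2\eta_t).$$

By convexity and nonexpansiveness, $V_t=\mathbb E(1-z_t)^2\le4$ satisfies

$$V_{t+1}\le V_t-\tfrac23\eta_t\,\mathbb E(1-z_t)+O(\eta_t^2).$$

Dividing by $\eta_t$ and summing gives $\sum_t\mathbb E(1-z_t)=O(\sqrt T)$. The nodes thus stay near $+1$ on average, while the global cost $x/2$ is minimized at $-1$. Hence

$$\mathbb E R_i(T)=T-O(\sqrt T).$$

This instance satisfies Assumptions 1–3 of [1] and contradicts its Theorem 2. The failing step is inequality (38) there. It replaces the unequal factors $\pi_{i,t+1}/w_{ii,t}$ by their infimum, although the terms they multiply can be negative.

## 6. Conclusion

For one-vector masking methods with deterministic, cost-independent coefficients, we have determined the optimal order of regret on every fixed strongly connected digraph with bounded loss bursts. If the number of losses is unrestricted, square-root regret requires that losses be known in the round in which they occur. One round of delay gives the exponent $(2B-1)/(3B-1)$, and any longer delay gives $2/3$. Privately randomized coefficients, cost-dependent coefficients, and the sharp dependence on $N$ are not covered.

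## References

[1] R. Hu and B. Zhang, "A privacy-masking learning algorithm for online distributed optimization over time-varying unbalanced digraphs," *Journal of Mathematics*, 2021.

[2] Y. Wan, T. Wei, M. Song, and L. Zhang, "Nearly optimal regret for decentralized online convex optimization," *Conference on Learning Theory*, 2024.

[3] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," *IEEE Transactions on Automatic Control*, vol. 60, pp. 601–615, 2015.

[4] M. Akbari, B. Gharesifard, and T. Linder, "Distributed online convex optimization on time-varying directed graphs," *IEEE Transactions on Control of Network Systems*, vol. 4, pp. 417–428, 2017.

[5] V. S. Mai and E. H. Abed, "Distributed optimization over directed graphs with row stochasticity and constraint regularity," *Automatica*, vol. 102, pp. 94–104, 2019.

[6] Y. Xiong, J. Xu, K. You, J. Liu, and L. Wu, "Privacy-preserving distributed online optimization over unbalanced digraphs via subgradient rescaling," *IEEE Transactions on Control of Network Systems*, vol. 7, pp. 1366–1378, 2020.

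[7] W. Li, Z. Chen, Y. Lou, and Y. Hong, "Convergence properties of the distributed projected subgradient algorithm over general graphs," arXiv:2103.16993.

[8] B. Gerencsér and J. M. Hendrickx, "Push sum with transmission failures," arXiv:1504.08193.

[9] N. H. Vaidya, C. N. Hadjicostis, and A. D. Domínguez-García, "Distributed algorithms for consensus and coordination in the presence of packet-dropping communication links, Part II," arXiv:1109.6392.

[10] E. Makridis, T. Charalambous, and C. N. Hadjicostis, "Exact average consensus over unreliable directed networks with HARQ feedback," arXiv:2209.14699.

[11] L. Liang, Y. Song, and K. Yuan, "Decentralized optimization over time-varying row-stochastic digraphs," arXiv:2512.24483.

[12] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," arXiv:1003.5941.

[13] J. M. Hendrickx and J. N. Tsitsiklis, "Fundamental limitations for anonymous distributed systems with broadcast communications," *Allerton Conference*, 2015.

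[14] H. S. Witsenhausen, "Separation of estimation and control for discrete time systems," *Proceedings of the IEEE*, vol. 59, 1971.

[15] B. Touri and A. Nedić, "Product of random stochastic matrices," *IEEE Transactions on Automatic Control*, vol. 59, 2014.

[16] J. Y. Halpern and Y. Moses, "Knowledge and common knowledge in a distributed environment," *Journal of the ACM*, vol. 37, 1990.

[17] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Transactions on Information Theory*, vol. 48, 2002.

[18] Z. Huang, S. Mitra, and N. Vaidya, "Differentially private distributed optimization," *International Conference on Distributed Computing and Networking*, 2015.
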